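# On the Choice of Lags in the Kronecker Product Model of a Higher-Order Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng obtain a limiting distribution of a higher-order Markov chain from the tensor equation $\mathcal Px^{m-1}=x$, assuming that the remembered states become independent. In this paper we ask whether the assumption can be made true by remembering states that lie far apart in time. For $m\ge3$ and every bounded schedule of lags, we determine exactly the worst total variation error of their vector over tensors of all dimensions whose Li–Ng coefficient satisfies $\delta_m\ge\delta$, where $0<\delta<1$. For fixed lags this error has an explicit positive minimum, attained precisely when no lag is a sum of two or more lags. For almost every tensor with $\delta_m>\frac{m-2}{m-1}$, the error is bounded away from zero over all fixed lags. Lags that vary with time behave differently. With memory $N$, the best worst-case error is $N^{-\theta+o(1)}$ with an explicit $\theta>1$ when $\delta>\frac{m-2}{m-1}$. It has order $N^{-1/3}$ at this threshold and a positive limit below it. An explicit periodic schedule is optimal in this sense in all three regimes.

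**Key words.** higher-order Markov chain, transition probability tensor, Z-eigenvector, lags, percolation

## 1. Introduction

### 1.1. Higher-order Markov Chains

Let $\langle n\rangle=\{1,\dots,n\}$, $m\ge3$ and $d=m-1$. A transition probability tensor $\mathcal P=(p_{i,J})$ of order $m$ and dimension $n$ has a probability vector $p_{\cdot,J}$ as its column for each $J\in\langle n\rangle^d$. It defines a chain in which $X_t$ is drawn from the column $J=(X_{t-1},\dots,X_{t-d})$. We also regard $\mathcal P$ as an $n\times n^d$ matrix, so that $\mathcal Px^{m-1}=\mathcal Px^{\otimes d}$. We write $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$.

### 1.2. The Kronecker Product Model

Li and Ng [12] assume that the limiting joint law of the $d$ remembered states is $\bar x^{\otimes d}$. This leads to

$$\mathcal P\bar x^{m-1}=\bar x,\qquad \bar x\ge0,\qquad\|\bar x\|_1=1.\tag{1.1}$$

They introduce a coefficient $\delta_m$, which can be written as

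$$\delta_m=1-\max_{J,J'}\|p_{\cdot,J}-p_{\cdot,J'}\|_{TV}.$$

**Theorem 1.1** ([12, Theorems 2.2 and 2.4]). *Equation (1.1) has a solution. The solution is unique if $\delta_m>\frac{m-2}{m-1}$.*

Uniqueness has since been studied in [5, 9] and elsewhere. It is also known that $\bar x$ need not be the limit of the chain. Wu and Chu [16] compare the two vectors numerically (see also [9, Section 3]), and Han and Xu [11] study the true limit. Benson, Gleich and Lim [3] interpret (1.1) through a different process, which samples at random from its entire history.

### 1.3. The Problem

The Kronecker assumption fails because neighbouring states are dependent. But when $\delta_m>0$, the chain forgets its past. It is therefore natural to keep the tensor and apply it to states that are far apart. We ask whether this makes the assumption true, and which lags are best.

**Definition 1.2.** A *schedule with memory $N$* assigns to each $t\in\mathbb Z$ distinct lags $\ell_1(t),\dots,\ell_d(t)\in\langle N\rangle$. The times $t-\ell_j(t)$ are the *parents* of $t$, and their ordered set is $\mathrm{Pa}(t)$. The associated chain obeys

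$$\mathrm{Prob}(X_t=i\mid X_s,\ s<t)=p_{i,X_{\mathrm{Pa}(t)}}.\tag{1.2}$$

The lags are *fixed* if $L=(\ell_1,\dots,\ell_d)$ does not depend on $t$.

Suppose $\delta_m>0$, and couple two copies of the chain maximally at each step. They agree on the next $N$ steps with probability at least $\delta_m^N$, and then they agree forever. Hence, as the starting time tends to $-\infty$, the chain converges to the unique law on $\langle n\rangle^{\mathbb Z}$ satisfying (1.2). We always use this law and denote the distribution of $X_t$ by $x_t$. For fixed lags, $x_t$ is the usual limiting distribution, and we denote it by $x_L$.

Fix $0<\delta<1$ and put $\varepsilon=1-\delta$. The *worst-case error* of a schedule $\sigma$ is

$$e_t(\sigma)=\sup\|x_t-\bar x\|_{TV}.$$

The supremum is over all $n$, all tensors with $\delta_m\ge\delta$, and all solutions of (1.1).

#### 1.3.1. An Example

Let $m=3$ and $n=2$. Suppose that state 2 is entered with probability $1/3$ if both remembered states are 1, and is never entered otherwise. Then $\delta_3=2/3$ and $\bar x_2\approx0.2087$. The true limiting probability of state 2 is $0.2$ for the lags $(1,2)$ and about $0.2105$ for $(2,3)$. For $(1,k)$ it tends to about $0.2113$ as $k\to\infty$ (see Section 4). Thus separating the lags leads to a limit other than $\bar x$.

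The reason is that $t-\ell_1$ and $t-\ell_2$ share the parent $t-\ell_1-\ell_2$, however far apart they are.

### 1.4. The Outline

In Section 2 we show that $e_t(\sigma)$ equals a percolation probability, evaluate it for all fixed lags, and prove that the failure in the example is typical. In Section 3 we construct a periodic schedule and prove lower bounds for all schedules. It follows that the worst-case error can be made arbitrarily small if and only if $\delta\ge\frac{m-2}{m-1}$. Section 4 contains examples, and Section 5 some closing remarks.

Several ideas come from earlier work.

- The recursion that removes the last vertex of a network, and its percolation interpretation, are due to Evans and Schulman [8] and Polyanskiy and Wu [13, Theorem 8]. They bound the influence of one source vertex, whereas we compare the network with a product measure.
- Loops in ancestral graphs are used to bound dependence in randomly interacting populations in [10, 14].
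- The representation of fixed points by random trees is standard [1].
- In belief propagation, the error caused by dependent parents is called the convergence error [4].

To our knowledge, the dependence of the error of (1.1) on the lags has not been determined before.

## 2. The Main Results

### 2.1. Clusters and Trees

Fix a schedule and $0<\lambda<1$. Declare each integer, or *site*, to be *open* with probability $\lambda$ and *closed* otherwise, independently. The *cluster* $\mathcal C(S)$ of a finite set $S\subset\mathbb Z$ is the smallest set that contains $S$ and the parents of each of its open sites. It is almost surely finite, since it cannot pass a block of $N$ closed sites.

If the cluster has $I$ open sites, put

$$\kappa(S)=|S|+dI-|\mathcal C(S)|\ge0 .$$

This counts the occasions on which a site is reached again. Let $q(S)=\mathrm{Prob}(\kappa(S)>0)$ and $q_t(\lambda)=q(\{t\})$. For $t=\max S$ and $U=S\setminus\{t\}$, conditioning on the site $t$ gives

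$$q(S)=(1-\lambda)q(U)+\lambda\begin{cases}q(U\cup \mathrm{Pa}(t)),&U\cap \mathrm{Pa}(t)=\emptyset,\\ 1,&\text{otherwise.}\end{cases}\tag{2.1}$$

We identify the vertices of the $d$-ary tree with words over $\langle d\rangle$. Define $\phi_t$ on words by

$$\phi_t(\emptyset)=t,\qquad\phi_t(uj)=\phi_t(u)-\ell_j(\phi_t(u)).$$

Let $T_\lambda$ be the Galton–Watson tree in which a vertex has $d$ children with probability $\lambda$ and none otherwise. The clusters of $t$ with $\kappa=0$, with their open sites marked, correspond to the finite trees on which $\phi_t$ is injective. The correspondence preserves probabilities. Therefore

$$1-q_t(\lambda)=\mathrm{Prob}(T_\lambda\text{ is finite and }\phi_t\text{ is injective on }T_\lambda).\tag{2.2}$$

Let $y_*$ be the smallest root in $[0,1]$ of $y=\delta+\varepsilon y^d$. This is the probability that $T_\varepsilon$ is finite. It equals 1 if and only if $d\varepsilon\le1$, that is, $\delta\ge\frac{m-2}{m-1}$ [2].

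### 2.2. Theoretical Analysis

We need Dobrushin's inequality [7] in its form for unequal masses.

**Lemma 2.1.** *If $\delta_m\ge\delta$, then every real vector $z=(z_J)$ satisfies $\|\mathcal Pz\|_1\le\delta|\sum_Jz_J|+\varepsilon\|z\|_1$.*

*Proof.* Let the positive and negative parts of $z$ have masses $a$ and $b$. We may assume $a\ge b$. Then $z=(a-b)u+b(u-v)$ for probability vectors $u,v$. By convexity, $\|\mathcal P(u-v)\|_1\le2\varepsilon$. Hence $\|\mathcal Pz\|_1\le a-b+2\varepsilon b=\delta(a-b)+\varepsilon(a+b)$. ∎

The next theorem measures both the error of $\bar x$ and the failure of the Kronecker assumption. It does not require $\bar x$ to be unique.

**Theorem 2.2.** *Suppose $\delta_m\ge\delta$ and $\bar x$ solves (1.1). For every schedule $\sigma$ and every $t$,*

$$\|x_t-\bar x\|_{TV}\le q_t(\varepsilon),\qquad\|\mathrm{law}(X_{\mathrm{Pa}(t)})-\bar x^{\otimes d}\|_{TV}\le q_t(\varepsilon)/\varepsilon .$$

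*Both bounds are approached, as the dimension grows, by tensors for which (1.1) has a unique solution. In particular, $e_t(\sigma)=q_t(\varepsilon)$.*

*Proof.* Put $\Delta(S)=\|\mathrm{law}(X_S)-\bar x^{\otimes S}\|_{TV}$. Let $t=\max S$ and $U=S\setminus\{t\}$. For $\xi\in\langle n\rangle^U$, define

$$z_\xi(J)=\mathrm{Prob}(X_U=\xi,\ X_{\mathrm{Pa}(t)}=J)-\bar x^{\otimes U}(\xi)\,\bar x^{\otimes d}(J).$$

By (1.1) and (1.2), $\Delta(S)=\frac12\sum_\xi\|\mathcal Pz_\xi\|_1$. Lemma 2.1 gives

$$\Delta(S)\le\delta\Delta(U)+\frac\varepsilon2\sum_\xi\|z_\xi\|_1.\tag{2.3}$$

The quantity $\frac12\sum_\xi\|z_\xi\|_1$ is at most 1. It equals $\Delta(U\cup\mathrm{Pa}(t))$ if $U\cap\mathrm{Pa}(t)=\emptyset$. Thus $\Delta$ satisfies (2.1), with $\lambda=\varepsilon$, as an inequality.

Subtract (2.1) and iterate $k$ times. Each step removes a new site of the cluster, and $\Delta(\emptyset)=q(\emptyset)=0$. Hence

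$$\Delta(S)-q(S)\le\mathrm{Prob}(|\mathcal C(S)|>k)\to0.$$

Both bounds follow, because $q_t(\varepsilon)=\varepsilon q(\mathrm{Pa}(t))$.

For sharpness, take as states the full $d$-ary trees of height at most $D$ with leaves labelled from $\langle K\rangle$, together with one extra state $*$. Given $J$, the new state is chosen as follows.

- With probability $\delta$, it is a single leaf with a uniform label.
- With probability $\varepsilon$, it is the tree formed by joining the entries of $J$ under a new root. This is replaced by $*$ if an entry is $*$ or the height exceeds $D$.

Then $\delta_m\ge\delta$. By induction on height, every solution of (1.1) gives mass $\varepsilon^I(\delta/K)^B$ to a tree with $I$ internal vertices and $B$ leaves. So $\bar x$ is unique. It is the law of $T_\varepsilon$ with independent uniform labels, replaced by $*$ if it is too high.

To realize the chain, take $\lambda=\varepsilon$ and give the closed sites independent uniform labels. Form the tree of words $u$ such that $\phi_t(v)$ is open for every proper prefix $v$ of $u$, and give each leaf the label of its site. Let $X_t$ be this tree, or $*$ if it is too high. This process satisfies (1.2).

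Let $\mathcal A$ be the set of tree states on which $\phi_t$ is injective or in which a label is repeated. In $X_t$, two vertices with the same site carry identical labelled subtrees. Hence $x_t(\mathcal A)=\mathrm{Prob}(X_t\ne*)$, which tends to 1 as $D\to\infty$, independently of $K$. On the other hand, (2.2) gives

$$\bar x(\mathcal A)\le1-q_t(\varepsilon)+d^{2D}/K.$$

Letting $K\to\infty$ and then $D\to\infty$ shows that the first bound is sharp. So is the second, since (2.3) gives $\Delta(\{t\})\le\varepsilon\Delta(\mathrm{Pa}(t))$. ∎

Lower bounds do not require a large dimension.

**Lemma 2.3.** *Let $n\ge2$ and $0<y<y_*$. There is a positive tensor $\mathcal Q_y$ of dimension $n$ with $\delta_m=\delta$ for which (1.1) has a unique solution, with $\bar x_1=y$. For every schedule,*

$$(x_t)_1-\bar x_1\ge(1-y)\,q_t(\varepsilon y^{d-1}).\tag{2.4}$$

*Moreover, $(x_t)_1\to1$ as $y\uparrow y_*$.*

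*Proof.* Let $\alpha=y-\varepsilon y^d$, so that $0<\alpha<\delta$. Put $p_{1,J}=\alpha+\varepsilon$ for $J=(1,\dots,1)$ and $p_{1,J}=\alpha$ otherwise. Divide the remaining mass equally among the other states. The function $\alpha+\varepsilon s^d-s$ is convex, positive at 0 and negative at 1. So $y$ is its only root in $[0,1]$, and the solution of (1.1) is unique.

To realize the chain, open each site with probability $\varepsilon$. An open site is in state 1 exactly when all its parents are, and a closed site is in state 1 with probability $\alpha/\delta$. If the cluster of $t$ has $I$ open and $B$ closed sites, then

$$(x_t)_1=\mathbb E_\varepsilon[(\alpha/\delta)^B]=\sum_{\text{marked clusters}}\varepsilon^I\alpha^B.$$

The last assertion follows, since $\alpha\to\delta$ as $y\uparrow y_*$.

Now let $\lambda=\varepsilon y^{d-1}$. Then $\alpha=(1-\lambda)y$ and $B-(d-1)I=1-\kappa$. Hence $\varepsilon^I\alpha^B=\lambda^I(1-\lambda)^By^{1-\kappa}$, and

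$$(x_t)_1=\mathbb E_\lambda[y^{1-\kappa}]\ge y+(1-y)q_t(\lambda).\qquad∎$$

### 2.3. Fixed Lags

For fixed lags $L$, write $e(L)$ for the worst-case error. Call a word $w$ *admissible* if there is no nonempty block $w_a\cdots w_b$ of consecutive letters with

$$\ell_{w_a}+\dots+\ell_{w_b}=\ell_i-\ell_j\quad\text{for some }i,j.$$

**Theorem 2.4.** *For all fixed lags $L$,*

$$e(L)=\varepsilon-\varepsilon\delta^d\sum_{w\ \mathrm{admissible}}(\varepsilon\delta^{d-1})^{|w|}.\tag{2.5}$$

*Consequently,*

$$0<\frac{\varepsilon(1-\delta^d-d\varepsilon\delta^{d-1})}{1-d\varepsilon\delta^{d-1}}\le e(L)\le\frac{\varepsilon(1-\delta^{d-1})}{1-\varepsilon\delta^{d-1}}.\tag{2.6}$$

*The upper bound is attained by $L=(1,\dots,d)$. The lower bound is attained if and only if no lag is a sum of two or more lags, repetitions being allowed.*

*Proof.* With fixed lags, $\phi_t(uij)=\phi_t(uji)$. So if $\phi_t$ is injective on a finite tree, no vertex has two internal children. Such a tree is either a single leaf, which has probability $\delta$, or has as its internal vertices the prefixes of one word $w$. The latter tree has probability $\varepsilon\delta^d(\varepsilon\delta^{d-1})^{|w|}$.

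The non-root vertices of this tree are the words $w_1\cdots w_ai$ with $0\le a\le|w|$. Siblings have different sites. For $a<b$, the vertices $w_1\cdots w_ai$ and $w_1\cdots w_bj$ have the same site exactly when

$$\ell_i=\ell_{w_{a+1}}+\dots+\ell_{w_b}+\ell_j.$$

Thus $\phi_t$ is injective exactly when $w$ is admissible. Now (2.5) follows from (2.2) and Theorem 2.2.

There are at most $d^k$ admissible words of length $k$, which gives the lower bound. All words are admissible exactly under the stated condition. The bound is positive because $1-\delta^d-d\varepsilon\delta^{d-1}$ is the probability of at least two successes in $d$ trials.

The powers of the letter with the largest lag are always admissible, which gives the upper bound. For $L=(1,\dots,d)$ no other word is admissible, since each of $1,\dots,d-1$ is a difference of two lags. ∎

**Remark 1.** The optimal lags are the minimal generating sets of additive semigroups of positive integers, and wide separation plays no role. Optimal lags are pairwise incongruent modulo the smallest one, so the smallest is at least $d$. Hence $(d,d+1,\dots,2d-1)$ is the optimal choice with the shortest memory. For $m=3$,

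$$e(1,2)=\frac{\varepsilon^2}{1-\varepsilon\delta},\qquad e(2,3)=\frac{\varepsilon^3}{\varepsilon^2+\delta^2}<e(1,k)\quad\text{for every }k\ge2.$$

Next we show that the obstruction is not confined to extremal tensors. Let $\mathcal U$ be the set of positive tensors of order $m$ and dimension $n$ with $\delta_m>\frac{m-2}{m-1}$. It is open and convex in the affine space of arrays with column sums one.

**Theorem 2.5.** *Let $n\ge2$. For all $\mathcal P\in\mathcal U$ outside a relatively closed set of Lebesgue measure zero,*

$$\inf_L\|x_L-\bar x\|_{TV}>0,$$

*where the infimum is over all fixed lags of any size.*

*Proof.* We first compactify the set of lags. Call a site *inner* if it equals $\phi_0(u)$ for some word with $|u|<r$. Define a truncated chain by applying (1.2) at inner sites and putting all other sites in state 1. Let $x_L^{(r)}$ be its law at time 0.

Couple it to the full chain in time order, maximally at each inner site. The probability of disagreement at an inner site is at most $1-\delta_m$ times the sum of these probabilities at its parents. Iterating $r$ times gives

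$$\|x_L-x_L^{(r)}\|_{TV}\le\big(d(1-\delta_m)\big)^r.\tag{2.7}$$

Let $\Lambda_L=\{z\in\mathbb Z^d:z\cdot L=0\}$. Two words have the same site exactly when the difference of their letter counts lies in $\Lambda_L$. So $x_L^{(r)}$ is a polynomial in $\mathcal P$ that depends only on $\{z\in\Lambda_L:\|z\|_1\le2r\}$.

Let $\mathcal L$ be the closure of the family of all $\Lambda_L$ in $\{0,1\}^{\mathbb Z^d}$. It is compact. It is also countable, because its members are subgroups of $\mathbb Z^d$. For $\Lambda\in\mathcal L$, define $x_\Lambda^{(r)}=x_L^{(r)}$, where $\Lambda_L$ agrees with $\Lambda$ on $\|z\|_1\le2r$. By (2.7), these functions converge locally uniformly on $\mathcal L\times\mathcal U$. Their limit $x_\Lambda(\mathcal P)$ is jointly continuous, and $x_{\Lambda_L}=x_L$.

We claim that each $x_\Lambda$ is real analytic. Fix $\mathcal P\in\mathcal U$, and for this step take $\delta=\delta_m(\mathcal P)$ and $\varepsilon=1-\delta$. Since $d\varepsilon<1$, there are $\rho>1$ and $\eta>0$ with

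$$\delta+(\varepsilon+\eta)\rho^d\le\rho.$$

Choose a basis $H_k$ of the real arrays with zero column sums, scaled so that their matrix 1-norms add up to at most $\eta$. For the tensor $\mathcal P+\sum_k\zeta_kH_k$, the law of the truncated chain on a finite set $S$ is a polynomial in $\zeta$. Let $F(S)$ be the sum of the 1-norms of its coefficients.

Put $t=\max S$ and $U=S\setminus\{t\}$. If $t$ is not inner, then $F(S)=F(U)$. If $t$ is inner, Lemma 2.1, applied to each coefficient and each value of $X_U$, gives

$$F(S)\le\delta F(U)+(\varepsilon+\eta)F(U\cup\mathrm{Pa}(t)).$$

Also $F(S)=1$ if $S$ lies below all inner sites. By induction on $\max S$, we get $F(S)\le\rho^{|S|}$. Hence the polynomials $x_\Lambda^{(r)}$ are bounded by $\rho$ on the complex unit polydisc, and Montel's theorem proves the claim.

The vector $\bar x(\mathcal P)$ is also analytic, by Theorem 1.1 and the implicit function theorem. Indeed $\bar x>0$, and by Lemma 2.1 the derivative of $x\mapsto\mathcal Px^{m-1}$ at $\bar x$ has norm at most $d(1-\delta_m)<1$ on vectors with sum zero.

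Now take a tensor $\mathcal Q_y\in\mathcal U$. By (2.4) and (2.6), its error has a positive lower bound independent of $L$. By continuity, $x_\Lambda-\bar x$ is not identically zero for any $\Lambda\in\mathcal L$. Its zero set in the connected set $\mathcal U$ therefore has measure zero. The union of these zero sets is null because $\mathcal L$ is countable, and relatively closed because $\mathcal L$ is compact. Outside this union, $\min_{\Lambda\in\mathcal L}\|x_\Lambda-\bar x\|_{TV}>0$. ∎

**Remark 2.** The exceptional set is not empty. In Raftery's mixture model [15], each column is a sum of functions of the individual remembered states. In that case $x_L$ solves (1.1) for every $L$.

## 3. The Periodic Schedule

Fixed lags fail because they commute. The following schedule, modelled on the de Bruijn graph, postpones all coincidences of ancestors.

**The Schedule** (for $N\ge2d$):

(i) Let $M=d^k$ be the largest power of $d$ with $2M-1\le N$.

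(ii) Write $t=sM+c$ with $0\le c<M$.

(iii) For $j=1,\dots,d$, take $(s-1)M+\big((dc+j-1)\bmod M\big)$ as the $j$th parent of $t$.

The lags are distinct, lie in $\langle N\rangle$, and have period $M>N/(2d)$. They depend on neither the tensor nor $\delta$.

### 3.1. The Convergence Analysis

Let

$$E_N=\inf_\sigma\sup_te_t(\sigma),$$

where the infimum is over all schedules with memory $N$, periodic or not. Below, $c$ and $C$ denote positive constants that depend only on $m$ and $\delta$.

**Theorem 3.1.** *Let $N\ge2d$.*

*(i) If $\delta>\frac{m-2}{m-1}$, then*

$$c(N\log N)^{-\theta}\le E_N\le CN^{-\theta},\qquad\theta=\frac{2\log(1/\varepsilon)}{\log(m-1)}-1>1.$$

*(ii) If $\delta=\frac{m-2}{m-1}$, then $cN^{-1/3}\le E_N\le CN^{-1/3}$.*

*(iii) If $\delta<\frac{m-2}{m-1}$, then $E_N\ge1-y_*>0$, and $E_N\to1-y_*$ as $N\to\infty$.*

*The periodic schedule achieves both upper bounds and the limit in (iii).*

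Let $Z_r$ be the size of generation $r$ of $T_\lambda$. For $\lambda=1/d$ and $r\ge1$, we use the classical estimates

$$\mathrm{Prob}(Z_r>0)\le C_0/r,\qquad\mathbb EZ_r=1,\qquad\mathbb EZ_r^2\le Cr,\qquad\mathbb EZ_r^4\le Cr^3,\tag{3.1}$$

with $C_0\ge1$. The first is Kolmogorov's estimate [2]. The last two follow by induction from $\mathbb E[Z_{r+1}^j\mid Z_r]\le Z_r^j+CZ_r^{j-1}$ for $j=2,3,4$.

We begin with the lower bound in (ii). Its proof applies the second moment method at the first scale on which the ancestors of some site are concentrated.

**Lemma 3.2.** *Every schedule with memory $N$ has a time $t$ with $q_t(1/d)\ge cN^{-1/3}$.*

*Proof.* Here $\|\cdot\|$ is the norm of $\ell^2(\mathbb Z)$, and $\mathbf e_s$ is the unit vector at $s$. Let

$$W^j(s)=d^{-j}\sum_{|u|=j}\mathbf e_{\phi_s(u)}.$$

This is the law, after $j$ steps, of the walk from $s$ that moves to a uniformly chosen parent. For $b=1,2,4,\dots$, put

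$$g_b(s)=\sum_{j=b-1}^{2b-2}W^j(s),\qquad a(b)=b\sup_s\|g_b(s)\|.$$

The vector $g_b(s)$ has mass $b$ on at most $2bN$ sites. Shifting its range of $j$ upward produces an average of vectors $g_b(s')$, and $g_{2b}(s)$ is a sum of two such shifts. Therefore

$$b^{3/2}/\sqrt{2N}\le a(b)\le b^2,\qquad a(2b)\le4a(b).\tag{3.2}$$

*The scale.* Let $R=N^{1/3}$, $A=(144C_0)^{5/2}$ and

$$h(b)=Ab^{-1/2}+(b/R)^{1/2}.$$

By (3.2), there is a least power of two $b$ with $a(b)>h(b)$. The bound $a(b)\le b^2$ gives $b>144C_0$. The lower bound in (3.2), applied at $b/2$, gives $b\le CR$. Also $a(b)\le4h(b/2)\le6h(b)$. Writing $\eta=h(b)$ and summing geometric series over powers of two $\beta$, we obtain

$$\eta\le C,\qquad\sum_{\beta\le b}\sqrt{a(\beta)}\le C.\tag{3.3}$$

Choose $t$ with $\|g_b(t)\|>\eta/b$.

*The first moment.* Put $r=b/2$, and let $\mathcal F$ record $T=T_{1/d}$ up to generation $r$. For the $i$th vertex of that generation, let $\nu_i$ be the sum of $\mathbf e_{\phi_t(u)}$ over its descendants $u\in T$ with $b-1\le|u|\le2b-2$. Given $\mathcal F$, the $\nu_i$ are independent.

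If the $i$th vertex has site $s_i$, the conditional mean of $\nu_i$ is $\gamma_i=\sum_{j=r-1}^{3r-2}W^j(s_i)$. This is $g_r(s_i)$ plus one shift of it, so

$$\|\gamma_i\|\le2a(r)/r\le6\eta/b.$$

The sum $G=\sum_i\gamma_i$ satisfies $\mathbb EG=g_b(t)$ and $\|G\|\le6\eta Z_r/b$.

Let $Y=\sum_{i\ne j}\langle\nu_i,\nu_j\rangle$. If $Y>0$, then $\phi_t$ is not injective on $T$. By the Cauchy–Schwarz inequality and (3.1),

$$\mathbb EY=\mathbb E\|G\|^2-\mathbb E\sum_i\|\gamma_i\|^2\ge\frac{\|\mathbb EG\|^2}{\mathrm{Prob}(Z_r>0)}-\frac{36\eta^2}{b^2}\ge\frac{\eta^2}{4C_0b}.\tag{3.4}$$

*The second moment.* Let $\Gamma=\sum_i\mathbb E[\nu_i\nu_i^T\mid\mathcal F]$. Expand $Y^2$ according to whether the two index pairs share zero, one or two indices. All entries are non-negative, so

$$\mathbb E[Y^2\mid\mathcal F]\le\|G\|^4+4G^T\Gamma G+2\|\Gamma\|_F^2,\tag{3.5}$$

where $\|\cdot\|_F$ is the Frobenius norm.

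Let $v$ range over the words that equal or extend a vertex of generation $r$ of $T$. Put

$$\omega_v=d^{r-|v|},\qquad f_v=\sum_{j\ge0:\ b-1\le|v|+j\le2b-2}W^j(\phi_t(v)).$$

Two words $u,u'$ with longest common prefix $v$ both lie in $T$ with conditional probability at most $d\,\omega_v\,d^{|v|-|u|}d^{|v|-|u'|}$. Hence, entrywise,

$$\Gamma\le d\sum_v\omega_vf_vf_v^T.$$

Write $f_v=\sum_{\beta\le b}f_v^\beta$, where $f_v^\beta$ contains the terms with $\beta-1\le j\le2\beta-2$. Then

$$\|f_v^\beta\|\le a(\beta)/\beta,\qquad\sum_v\omega_vf_v^\beta\le\beta G.$$

The second inequality holds entrywise, since each of the $\beta$ values of $j$ contributes at most $G$. Bounding one factor of each square by the first inequality, and summing the other by the second, gives

$$\sum_{v,v'}\omega_v\omega_{v'}\langle f_v^\beta,f_{v'}^{\beta'}\rangle^2\le a(\beta)a(\beta')\|G\|^2.$$

By Minkowski's inequality and (3.3),

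$$\|\Gamma\|_F\le d\Big(\sum_{v,v'}\omega_v\omega_{v'}\langle f_v,f_{v'}\rangle^2\Big)^{1/2}\le d\Big(\sum_{\beta\le b}\sqrt{a(\beta)}\Big)^2\|G\|\le C\|G\|.$$

Now (3.5), (3.1) and $\eta\le C$ give

$$\mathbb EY^2\le C\,\mathbb E\big(\|G\|^2+\|G\|^4\big)\le C\eta^2/b.$$

Together with (2.2) and (3.4), this yields

$$q_t(1/d)\ge\mathrm{Prob}(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{c\eta^2}{b}\ge\frac cR.\qquad∎$$

*Proof of Theorem 3.1.* By Theorem 2.2, it suffices to estimate $q_t(\varepsilon)$.

*Upper bounds.* In the periodic schedule, two distinct words have the same site exactly when they have the same length, greater than $k$, and the same last $k$ letters. Consider such a pair with longest common prefix of length $a$ and total length $a+b$. Then $b\ge k+1$. There are $\binom d2d^{a+2(b-1)-k}$ such unordered pairs, and each lies in $T_\varepsilon$ with probability $\varepsilon^{a+2b-1}$. By (2.2), for every positive integer $r$,

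$$q_t(\varepsilon)\le\mathrm{Prob}(Z_{r+1}>0)+\binom d2\frac{\varepsilon}{M}\sum_{\substack{a\ge0,\ b\ge k+1\\a+b\le r}}(d\varepsilon)^{a+2(b-1)}.$$

If $d\varepsilon<1$, let $r\to\infty$. Since $d\varepsilon^2=d^{-\theta}$, we obtain

$$q_t(\varepsilon)\le\binom d2\frac{\varepsilon\,M^{-\theta}}{(1-d\varepsilon)(1-d^2\varepsilon^2)}.\tag{3.6}$$

If $d\varepsilon=1$, the bound is at most $C/r+Cr^2/M$, and we take $r=\lceil M^{1/3}\rceil$. If $d\varepsilon>1$, take $r=k$. The sum is then empty, and $\mathrm{Prob}(Z_{k+1}>0)\to1-y_*$.

*Lower bounds.* In (iii), (2.2) gives $q_t(\varepsilon)\ge1-y_*$. In (ii), we use Lemma 3.2.

For (i), let $d\lambda<1$, and let $r\ge2$ be the least integer with $d^r\ge2rN$. Then $r\le C\log N$ and $d^r\le CN\log N$. For any schedule and any $t$, the words of length $r$ occupy at most $rN$ sites. So we can choose at least $d^r/4$ disjoint pairs of these words, with the two words of each pair at the same site.

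Let $Y$ count the chosen pairs contained in $T_\lambda$. Then $\mathbb EY\ge(d\lambda^2)^r/4$ and $Y\le Z_r/2$. Suppose a given pair lies in $T_\lambda$. At most $2(d-1)$ unconditioned subtrees leave its two ancestral paths at each depth. The conditional mean of $Z_r$ is therefore at most

$$2+\frac{2(d-1)}{1-d\lambda}\le\frac{2d}{1-d\lambda}.$$

Hence $\mathbb EY^2\le d\,\mathbb EY/(1-d\lambda)$, and

$$q_t(\lambda)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{1-d\lambda}{4d}(d\lambda^2)^r.\tag{3.7}$$

Taking $\lambda=\varepsilon$ gives $q_t(\varepsilon)\ge c(N\log N)^{-\theta}$. ∎

Away from the threshold, two states already force the same behaviour.

**Corollary 3.3.** *Fix $n\ge2$, and restrict the supremum defining $e_t(\sigma)$ to positive tensors of dimension $n$. Then part (iii) of Theorem 3.1 still holds. Part (i) holds with its lower bound divided by $\log N$.*

*Proof.* The upper bounds are inherited. For (iii), let $y\uparrow y_*$ in Lemma 2.3. For (i), take $r$ as in (3.7), $y=1-1/r$ and $\lambda=\varepsilon y^{d-1}$. Then $\lambda^{2r}\ge c\,\varepsilon^{2r}$. By (2.4) and (3.7), the error of $\mathcal Q_y$ is at least $c\,r^{-1}(d\varepsilon^2)^r$. ∎

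**Remark 3.** Under the condition of Theorem 1.1, the periodic schedule has a better worst-case rate than uniformly random lags. Suppose distinct lags are drawn uniformly from $\langle N\rangle$, independently at each time. Then $\phi_t(11)=\phi_t(21)$ with probability

$$\frac{N-\mathbb E|\ell_1-\ell_2|}{N^2}\ge\frac1{2N}.$$

Both words lie in $T_\lambda$ with probability $\lambda^3$. Averaging (2.4) over the schedule shows that $\mathcal Q_{1/2}$ has error at least $c/N$, whereas $\theta>1$.

## 4. Numerical Examples

### 4.1. Demonstration I

We return to the example of Section 1.3.1. Equation (1.1) reads $3\bar x_2=(1-\bar x_2)^2$. Put $u=\mathrm{Prob}(X_t=2)$ and $v=\mathrm{Prob}(X_t=X_{t-1}=2)$.

For the lags $(1,2)$, we have $v=0$ and $3u=1-2u$. For $(2,3)$, state 2 never occurs twice at distance two. Inclusion–exclusion then gives $3u=1-2u+v$ and $9v=1-3u+2v$.

For $(1,k)$ we have $\Lambda_L\to\{0\}$ as $k\to\infty$. By (2.7), which does not use positivity, $u$ tends to the corresponding probability on the directed square lattice. There, successive diagonals perform the alternating even and odd updates of the hard-core gas on $\mathbb Z$ with activity $z=1/2$, as in Dhar [6]. That gas has density $\frac12(1-(1+4z)^{-1/2})$.

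| | Equation (1.1) | Lags $(1,2)$ | Lags $(2,3)$ | Lags $(1,k)$, $k\to\infty$ |
|---|---|---|---|---|
| exact | $(5-\sqrt{21})/2$ | $1/5$ | $4/19$ | $(3-\sqrt3)/6$ |
| decimal | 0.2087 | 0.2000 | 0.2105 | 0.2113 |

*Table 4.1. The probability of state 2.*

### 4.2. Demonstration II

Table 4.2 evaluates (2.6) and (3.6). Its second row uses the coefficient reported in [12] for the fourth order DNA tensor.

| $m$ | $\delta$ | Consecutive lags | Best fixed lags | Periodic schedule, $k=4$ |
|---|---|---|---|---|
| 3 | 0.75 | $1/13$ | $1/40$ | at most $1.7\times10^{-4}$ ($N=31$) |
| 4 | 0.7492 | 0.128 | 0.068 | at most $8.9\times10^{-3}$ ($N=161$) |

*Table 4.2. Worst-case errors over all dimensions.*

## 5. Concluding Remarks

Separating fixed lags does not make the Kronecker assumption true. Periodic lags make it true to any accuracy, uniformly over tensors with $\delta_m\ge\delta$, exactly when $\delta\ge\frac{m-2}{m-1}$. The constant that Li and Ng found as a sufficient condition for uniqueness is thus also the exact threshold for realizing their model by a schedule with finite memory.

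Two finer questions remain open. The bounds in Theorem 3.1(i) determine the exponent but differ by a factor $(\log N)^\theta$. The lower bound in Theorem 3.1(ii) allows the dimension to grow with $N$, and we have not determined the critical rate in fixed dimension.

## References

[1] D. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations, *Ann. Appl. Probab.* 15 (2005).

[2] K. Athreya and P. Ney, *Branching Processes*, Springer, 1972.

[3] A. Benson, D. Gleich and L.-H. Lim, The spacey random walk: a stochastic process for higher-order data, *SIAM Rev.* 59 (2017).

[4] J. Bolt, Loopy propagation: the convergence error in Markov networks, *Proc. European Workshop on Probabilistic Graphical Models*, 2006.

[5] K. C. Chang and T. Zhang, On the uniqueness and non-uniqueness of the positive Z-eigenvector for transition probability tensors, *J. Math. Anal. Appl.* 408 (2013).

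[6] D. Dhar, Exact solution of a directed-site animals-enumeration problem in three dimensions, *Phys. Rev. Lett.* 51 (1983).

[7] R. Dobrushin, Central limit theorem for nonstationary Markov chains I, *Theory Probab. Appl.* 1 (1956).

[8] W. Evans and L. Schulman, Signal propagation and noisy circuits, *IEEE Trans. Inform. Theory* 45 (1999).

[9] D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order stochastic processes, *SIAM J. Math. Data Sci.* 2 (2020).

[10] C. Graham and S. Méléard, Stochastic particle approximations for generalized Boltzmann models and convergence estimates, *Ann. Probab.* 25 (1997).

[11] L. Han and J. Xu, On limiting probability distributions of higher order Markov chains, *Linear Multilinear Algebra* 74 (2026).

[12] W. Li and M. K. Ng, On the limiting probability distribution of a transition probability tensor, *Linear Multilinear Algebra* 62 (2014).

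[13] Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, arXiv:1508.06025.

[14] Y. Rabani, Y. Rabinovich and A. Sinclair, A computational view of population genetics, *Random Structures Algorithms* 12 (1998).

[15] A. Raftery, A model for high-order Markov chains, *J. Roy. Statist. Soc. Ser. B* 47 (1985).

[16] S.-J. Wu and M. T. Chu, Markov chains with memory, tensor formulation, and the dynamics of power iteration, *Appl. Math. Comput.* 303 (2017).
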